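# Complete Motion Planning with Dwell Time for Almost Every Control-Affine Hybrid System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantee for sampling-based planning in general hybrid systems concerns an inflated problem, and it says nothing when no plan exists. This paper gives a planner without these two limitations for almost every system in a broad class. The flows are smooth and affine in at least one bounded input, in dimension $n\ge2$. The safe set is compact, plans respect a prescribed dwell time, and the boundary of the flow set is transversal to the flow outside a designated part. Guards, initial sets, and final sets are arbitrary compact sets. Neither the duration of a plan nor its number of jumps is bounded in advance.

Each problem is placed in a two-parameter family. One parameter enlarges the input set, the safe set, and the designated part of the flow set. The other slightly perturbs the flow map by explicit Lie brackets. Under a nondegeneracy condition, which holds after almost every polynomial perturbation, the planner returns an exact plan or a certificate of infeasibility for almost every parameter value. Its constants depend on the system but not on the query. In fixed dimension, its decision has polynomial smoothed complexity. For a particular parameter value, the same problem can be undecidable.

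## 1 Introduction

Motion planning for a hybrid system asks for a safe trajectory, made of flows and jumps, from an initial set to a final set. A *complete* planner finds such a trajectory if there is one and reports failure otherwise. Walking robots and vehicles that collide with their surroundings make this demanding. They often have fewer inputs than degrees of freedom, and they jump on guards of measure zero.

Wang and Sanfelice [19] formulate the problem for general hybrid equations and propose the algorithm HyRRT. Building on [14], they establish a probabilistic completeness guarantee after inflating the flow and jump sets. This leaves two questions. First, the returned plan solves the inflated system, and a problem can be infeasible although all of its inflations are feasible (Example 3.4). Second, as they point out, the search need not terminate on an infeasible problem.

Both difficulties are unavoidable in the worst case, since hybrid reachability is undecidable [12]. A standard response is to assume robustness. Fränzle [10], Asarin and Bouajjani [3], and Ratschan [17] obtain procedures that terminate on instances whose answer survives small perturbations. More recently, Abou El Wafa and Platzer [1] give a complete calculus for robust reachability properties. These results leave open how many instances are robust.

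The difficulty is that arbitrarily small errors in unactuated directions can accumulate over an unbounded horizon. Earlier work absorbs such errors by assuming enough control authority. Donald, Xavier, Canny, and Reif [9] use full actuation, and Liu [15] assumes local controllability along a trajectory. Colonius and Kliemann [8] show, under an inner-pair condition, that chain control sets are closures of control sets for all but countably many input bounds. Our threshold argument descends from theirs. However, varying the input bound alone does not suffice in our setting, as Examples 3.4 and 3.5 show. For diffeomorphisms without inputs, Bonatti and Crovisier [4] turn pseudo-orbits into orbits by $C^1$-small perturbations.

This paper answers both questions for almost every system in the class described in the abstract. It makes three contributions.

1. **Removing the inflation.** For a nondegenerate flow map, we exhibit a perturbation of size $\eta$ that turns every plan with errors of order $\eta$ into an exact plan. The input, safety, and grazing constraints must be relaxed by order $\sqrt\eta$. The guards, resets, and endpoints do not change, and the constants do not depend on the length of the plan (Proposition 5.7).
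2. **A complete planner.** In the resulting two-parameter family, a grid-based planner is always correct and terminates almost everywhere. Suppose that the parameters are uniform in a box with sides $\alpha^2$ and $\alpha$. With probability at least $1-\beta$, it decides feasibility in $O((\alpha\beta)^{-8n})$ operations (Theorem 5.4). This is a smoothed bound in the sense of [18].
3. **Almost every system qualifies.** Nondegeneracy holds after almost every polynomial perturbation (Theorem 5.3). For a fixed query, the instances on which inflation gives the wrong answer form a nowhere dense and shy set (Corollary 5.5).

The main idea is the choice of perturbation. A small oscillation of the $i$-th input produces a drift along the bracket $[f_i,[f_i,f_u]]$, but with one sign only. We subtract a small multiple of these brackets from the flow map. A suitable oscillation then restores the original motion, and a slightly stronger or weaker one moves the state to either side of it.

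The second-order expansions that we use are those behind the Goh and generalized Legendre conditions [2]. Theorem 5.3 is close to genericity results of Bonnard and Kupka [5] and of Chitour, Jean, and Trélat [7]; we prove the version needed here. The grid search is a standard approximation of a differential inclusion [16].

Section 2 fixes notation, and Section 3 states the problem and introduces three examples. Section 4 describes the planner, Section 5 analyzes it, and Section 6 returns to the examples. Three proofs are deferred to the appendices.

## 2 Notation and Preliminaries

### 2.1 Notation

The closed unit ball is $\mathbb B$, and $|x|_A$ is the distance from $x$ to a set $A$, with $|x|_\emptyset=\infty$. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$. The push-forward of a vector field $X$ by a diffeomorphism $P$ is $P_*X$.

Fix $n\ge2$ and $m\ge1$. Let $\mathfrak X$ be the space of tuples $f=(f_0,\dots,f_m)$ of $C^\infty$ vector fields on $\mathbb R^n$, with the topology of locally uniform convergence of all derivatives. For $u\in\mathbb R^m$, put
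$$f_u:=f_0+\sum_{i=1}^m u_if_i .$$

A Borel subset of a complete metric linear space is *shy* if some compactly supported probability measure vanishes on all of its translates. In finite dimension, this means Lebesgue measure zero. Countable unions of shy sets are shy, and shy sets have empty interior [13].

### 2.2 Preliminaries

We use the hybrid equations of [11, 19],
$$\dot x=f_u(x)\quad (x,u)\in C,\qquad\qquad x^+=g(x,u)\quad (x,u)\in D .$$
A compact hybrid arc $\phi$ has domain $\bigcup_{j=0}^J[t_j,t_{j+1}]\times\{j\}$ and is absolutely continuous on each *flow interval* $[t_j,t_{j+1}]$. Together with a measurable input, it is a *solution pair* if it obeys the first equation on the flow intervals and the second between them. It has *dwell time* $T$ if every flow interval has length at least $T$.

The jumps matter only through the *jump relation*
$$G:=\{(x,g(x,u)):(x,u)\in D\}.$$

## 3 Problem Statement

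**Definition 3.1 (Setting and query).** A *setting* consists of:

- a closed ball $K\subset\mathbb R^n$ and a dwell time $T>0$;
- a compact convex set $U\subset\mathbb R^m$ with $0$ in its interior;
- a region $C'=\{x:\psi(x)\ge0\}$ with $\psi\in C^1$, and a closed set $\Gamma\subset\partial C'$.

A *query* consists of compact sets $X_0,X_f\subset C'$, a compact safe set $S$ with $S+2\mathbb B\subset K$, a compact jump set $D$, and a continuous jump map $g$ with $G\subset C'\times C'$.

The set $\Gamma$ will contain the boundary points where the flow can graze $\partial C'$. For $s\in[0,1]$, define
$$U_s:=(1+s)U,\qquad S_s:=S+s\mathbb B,\qquad C'_s:=C'\cup(\Gamma+s\mathbb B).$$
The data $X_0,X_f,D,g$ do not depend on $s$.

**Problem 3.2.** Given a setting, a query, $f\in\mathfrak X$, and $s\in[0,1]$, the problem $\mathcal P(f,s)$ is to find a *plan* or determine that none exists. A plan is a compact solution pair, for the flow set $C'_s\times U_s$, that starts in $X_0$, ends in $X_f$, stays in $S_s$, and has dwell time $T$.

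For small $T$, the dwell time is automatic if $X_0\cup g(D)$ is disjoint from $X_f$ and from the projection of $D$ to $\mathbb R^n$. Finitely many logic modes can be represented by well-separated components of $S$.

**Definition 3.3 ($\delta$-plan).** For $\delta\ge0$, a *$\delta$-plan* for $\mathcal P(f,s)$ is a compact hybrid arc $\phi$ with dwell time $T$ such that:

1. $|\dot\phi-f_u(\phi)|\le\delta$ almost everywhere, for some measurable $u$ with values in $U_s$;
2. $|\phi|_{C'_s}\le\delta$ and $|\phi|_{S_s}\le\delta$ throughout;
3. the initial state is within $\delta$ of $X_0$, and the final state is within $\delta$ of $X_f$;
4. at each jump, the pair $(\phi(t,j),\phi(t,j+1))$ is within $\delta$ of $G$.

The $0$-plans are the state trajectories of plans. If $g$ is Lipschitz near $D$, a plan with dwell time $T$ for the $\delta$-inflation of [19] is an $O(\delta)$-plan.

**Example 3.4 (Inflation can give the wrong answer).** Consider
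$$\dot x_1=u,\qquad \dot x_2=x_1^2,\qquad\dot x_3=x_1,$$
with $U=[-1,1]$, $C'=\mathbb R^3$, $S=[-3,3]^3$, $T=1$, and $X_0=\{0\}$. The guard is $\{|x_1|\le1,\ x_2=0,\ 1\le x_3\le2\}$. Every jump leads to $(0,-2,0)$, and $X_f$ is the ball of radius $1/2$ around that point.

Since $x_2$ cannot decrease during flows, a plan must jump. But reaching $x_3\ge1$ forces $x_2>0$, so there is no plan for any $s$. On the other hand, raising $x_1$ to $\delta/4$ and holding it there reaches the $\delta$-inflated guard, for every $\delta\in(0,1]$.

**Example 3.5 (An undecidable family of queries).** Let $I_k=[1/(k+\frac12),\,1/(k-\frac12)]$ for $k\ge1$. Choose a smooth function $a_0\ge0$ whose zeros in $[0,2]$ are $0$ and the points $1/k$. Choose bumps $a_k\ge0$ supported in $I_k$, with $a_k(1/k)>0$ and $\|a_k\|_{C^k}\le2^{-k}$. Take all of them uniformly computable with their derivatives, and so small that $a_0+a_k\le|I_k|/T$ on $I_k$.

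Put $a=a_0+\sum_k2^{-t_k}a_k$, where $t_k\le\infty$ is the running time of the $k$-th Turing machine. Then $a$ and its derivatives are computable. Consider
$$\dot x_1=u,\qquad \dot x_2=x_1^2-a(x_2),$$
with $U=[-1,1]$, $C'=\mathbb R^2$, $S=[-3,3]^2$, and no jumps. The $k$-th query asks for a plan from $(0,\max I_k)$ to $(0,\min I_k)$.

If the machine halts, $u=0$ is a plan. Otherwise $a(1/k)=0$, and $x_2$ cannot cross $1/k$ downward. Hence feasibility is undecidable for every $s$.

**Example 3.6 (Cart-pole between two walls).** The state is $(q,\theta,\dot q,\dot\theta)$, and the flow is
$$\ddot q=u,\qquad\ddot\theta=\sin\theta-u\cos\theta .$$
The region $C'$ is given by $\psi=1-q^2$. The jump data describe any continuous impact law on a compact part of the walls. We take $\Gamma=\{|q|=1,\ |\dot q|\le\nu\}$, where $\nu>0$ is arbitrary.

## 4 A Complete Motion Planning Algorithm

### 4.1 Overview

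Fix a setting and $f\in\mathfrak X$. Define $v\in\mathfrak X$ by
$$v_j:=-\sum_{i=1}^m[f_i,[f_i,f_j]],\qquad j=0,\dots,m. \tag{1}$$
For real $\varepsilon$, abbreviate
$$\mathcal P_{\varepsilon,s}:=\mathcal P(f+\varepsilon v,\,s).$$

The planner refines a resolution $h$ and performs two searches at each resolution. The first looks for an approximate plan for the given problem. If it fails, the problem is infeasible. The second looks for an approximate plan for a neighboring *deflated* problem. If it succeeds, its output is corrected to an exact plan for the given problem.

### 4.2 Grid Search

A *comparison* at resolution $\delta$ examines the distance from a point to a set. It accepts if the distance is at most $\delta/4$, rejects if the distance exceeds $\delta/2$, and may do either in between. We apply comparisons to $X_0$, $X_f$, $G$, $S_s$, $C'_s$, and the velocity sets of the flow. An *operation* is a comparison or a step of a graph search.

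**Lemma 4.1.** Let $\tilde f$ range over a set that is bounded in $C^1(K+\mathbb B)$, and let $0<\delta\le1$. There is a procedure $\texttt{search}(\mathcal P(\tilde f,s),\delta)$ that uses $O(\delta^{-4n})$ operations and returns either a $\delta$-plan or $\texttt{none}$. In the latter case, the problem has no $(\delta/32)$-plan. The implied constant is independent of the query and of $s$.

*Proof.* See Appendix A. ∎

When the search returns $\texttt{none}$, the finite set of graph vertices that it visited certifies infeasibility.

### 4.3 The Algorithm

The algorithm uses a constant $c>0$ and a procedure $\texttt{correct}$, both supplied by Proposition 5.7. They depend on $f$ and the setting, but not on the query or on $(\varepsilon,s)$.

> **Algorithm 1.** Input: a query and parameters $(\varepsilon,s)$.
>
> For $h=\frac12,\frac14,\frac18,\dots$:
>
> 1. Set $\eta=ch^2$ and $\delta=c\eta$.
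> 2. If $\texttt{search}(\mathcal P_{\varepsilon,s},\delta)$ returns $\texttt{none}$, return $\texttt{infeasible}$.
> 3. If $h\le s$ and $\texttt{search}(\mathcal P_{\varepsilon-\eta,\,s-h},\delta)$ returns a $\delta$-plan $\phi$, return $\texttt{correct}(\phi)$.

## 5 Completeness Analysis

### 5.1 Assumptions

**Assumption 5.1 (Transversality outside $\Gamma$).** For all $x\in K\cap\overline{\partial C'\setminus\Gamma}$ and all $u\in2U$, we have $\langle\nabla\psi(x),f_u(x)\rangle\ne0$.

This assumption is open in $f$. It is void if $C'=\mathbb R^n$ or $\Gamma=\partial C'$, and it places no condition on the guard.

**Definition 5.2 (Nondegenerate flow map).** A tuple $f\in\mathfrak X$ is *degenerate* if, on some interval of positive length, there are a bounded measurable input $u$ and a solution of
$$\dot x=f_u(x),\qquad\dot p=-Df_u(x)^\top p,\qquad p\neq0, \tag{2}$$
such that, almost everywhere and for all $i,j\in\{1,\dots,m\}$,
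$$\langle p,f_i(x)\rangle=\langle p,[f_i,f_j](x)\rangle=\langle p,[f_i,[f_i,f_u]](x)\rangle=0. \tag{3}$$
Otherwise, $f$ is *nondegenerate*.

Nondegeneracy does not imply local controllability. In Example 3.4, which is nondegenerate, $x_2$ can never decrease during flows.

**Theorem 5.3.** For every $f\in\mathfrak X$, the tuple $f+\pi$ is nondegenerate for Lebesgue almost every tuple $\pi$ of polynomial vector fields of degree at most $2n+1$. Moreover, the degenerate tuples lie in a shy subset of $\mathfrak X$.

*Proof.* See Appendix C. ∎

### 5.2 Completeness Guarantee

**Theorem 5.4.** Fix a setting, and let $f$ be nondegenerate and satisfy Assumption 5.1. There are $c,\sigma>0$ such that Algorithm 1 has the following properties for every query and for parameters $(\varepsilon,s)\in[-\sigma,\sigma]\times(0,1)$.

1. **Soundness.** If it returns $\texttt{infeasible}$, then $\mathcal P_{\varepsilon,s}$ has no plan. Any other output is an exact plan for $\mathcal P_{\varepsilon,s}$.
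2. **Termination.** For all but countably many $\varepsilon$, it terminates for all $s$ with at most one exception.
3. **Smoothed complexity.** Let $(\varepsilon,s)$ be uniform in a box within the parameter range, with side $\alpha^2$ in $\varepsilon$ and side $\alpha$ in $s$. For each $\beta\in(0,1)$, with probability at least $1-\beta$, it decides feasibility within $O((\alpha\beta)^{-8n})$ operations. The implied constant depends only on $f$ and the setting.

In particular, given countably many queries, almost every $(\varepsilon,s)$ makes the planner terminate on all of them.

The next statement does not refer to the special direction $v$. Fix a setting and a query, and let $\mathcal F\subset\mathfrak X$ be the open set on which Assumption 5.1 holds. Call $(f,s)\in\mathcal F\times(0,1)$ *well posed* if all nearby instances are feasible, or if $\mathcal P(f,s)$ has no $\delta$-plan for some $\delta>0$.

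**Corollary 5.5.** The instances that are not well posed form a relatively closed, nowhere dense, shy subset of $\mathcal F\times(0,1)$. This set contains every infeasible instance that has $\delta$-plans for all $\delta>0$.

The proof has three stages. Lemma 5.6 corrects one short piece of flow while prescribing both of its endpoints. Errors therefore do not pass from one piece to the next, and Proposition 5.7 corrects a whole plan. The proposition makes feasibility monotone along certain arithmetic progressions of parameters. Counting along these progressions proves the theorem.

### 5.3 Exact Steering over One Piece of Flow

**Lemma 5.6.** Let $f$ be nondegenerate. There are an open neighborhood $\mathcal N$ of $f$ and constants $c_0,\Lambda>0$ with the following property.

Let $\tilde f\in\mathcal N$, $0<\eta\le c_0$, and $\tau\in[T,2T]$. Let $u:[0,\tau]\to2U$ be measurable, let $\phi:[0,\tau]\to K$ be absolutely continuous, and let $a,b\in\mathbb R^n$. Suppose that
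$$|\dot\phi-\tilde f_u(\phi)|\le c_0\eta\ \text{ a.e.},\qquad|a-\phi(0)|\le c_0\eta,\qquad|b-\phi(\tau)|\le c_0\eta .$$
Then there is a smooth $w$ with $\|w\|_\infty\le\Lambda\sqrt\eta$ such that the solution of
$$\dot y=(\tilde f+\eta v)_{u+w}(y),\qquad y(0)=a,$$
satisfies $y(\tau)=b$ and $\|y-\phi\|_\infty\le\Lambda\sqrt\eta$.

*Proof.* See Appendix B. ∎

### 5.4 From Approximate Plans to Exact Plans

**Proposition 5.7.** Let $f$ be nondegenerate and satisfy Assumption 5.1. There are an open neighborhood $\mathcal N$ of $f$ and $c\in(0,1)$ such that the following holds for every query. Let
$$\tilde f\in\mathcal N,\qquad0\le s<s+h\le1,\qquad0<\eta\le ch^2 .$$
If $\phi$ is a $c\eta$-plan for $\mathcal P(\tilde f,s)$, then $\mathcal P(\tilde f+\eta v,\,s+h)$ has a plan with the same hybrid time domain that stays within $h$ of $\phi$.

*Proof.* Take $\mathcal N,c_0,\Lambda$ from Lemma 5.6. Let $c\le c_0$, to be decreased below, and put $\delta=c\eta$. The arc $\phi$ lies in $S+2\mathbb B\subset K$.

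*Construction.* Cut each flow interval into pieces with lengths in $[T,2T]$. Assign target states to the ends of the pieces as follows:

- at a cut inside a flow interval, use the value of $\phi$;
- at a jump, use the two components of a point of $G$ within $\delta$ of that jump;
- at the start and the end, use points of $X_0$ and $X_f$ within $\delta$ of $\phi$.

Apply Lemma 5.6 to each piece, and concatenate the results. At each jump, use an input that realizes the chosen point of $G$. The resulting arc $y$ flows exactly according to $\tilde f+\eta v$, jumps exactly, and joins $X_0$ to $X_f$. Each of its flow intervals begins and ends in $C'$.

*Inputs and safety.* We have $\|w\|_\infty\le\Lambda\sqrt c\,h$. For small $c$, this gives $w\in hU$, and hence $u+w\in U_{s+h}$ by convexity. Put
$$r:=\delta+\Lambda\sqrt\eta\le(c+\Lambda\sqrt c)\,h .$$
Then $y$ is within $r$ of $\phi$, of $S_s$, and of $C'_s$. For small $c$ we have $r\le h$, so $y$ stays in $S_{s+h}$.

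*The flow set.* Let $\mathcal W=K\cap\overline{\partial C'\setminus\Gamma}$. Shrink $\mathcal N$ and $c$ so that there are uniform constants $M\ge1$ and $\kappa\in(0,1)$ with two properties. First, $M$ bounds $|\nabla\psi|$ and $|(\tilde f+\eta v)_u|$ on $K+\mathbb B$ for $u\in2U$. Second,
$$|\langle\nabla\psi(x),(\tilde f+\eta v)_u(x)\rangle|\ge\kappa\qquad\text{for }|x|_{\mathcal W}\le\kappa,\ u\in2U .$$
By connectedness, this inner product has constant sign for $u\in2U$ and $x$ in a ball of radius $\kappa$ centered in $\mathcal W$. Decrease $c$ so that $r+M^2r/\kappa\le\kappa h$.

Suppose that $y(t)\notin C'$. We show that $|y(t)|_\Gamma\le s+h$, which gives $y(t)\in C'_{s+h}$. This is clear if $|y(t)|_\Gamma\le s+r$. Otherwise, $y(t)$ is within $r$ of $C'$, and a nearest point of $C'$ belongs to $\mathcal W$.

Follow $y$ for a time $Mr/\kappa$, forward or backward, in the direction in which $\psi(y)$ decreases. The arc stays within $\kappa$ of that nearest point. The flow interval cannot end during this time, because $\psi(y)$ stays negative. At the end, $\psi(y)<-Mr$, so the arc is farther than $r$ from $C'$. It must therefore be within $s+r$ of $\Gamma$. Hence
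$$|y(t)|_\Gamma\le s+r+M^2r/\kappa\le s+h .\qquad∎$$

The procedure $\texttt{correct}$ is the construction in this proof.

**Remark 5.8.** Appendix B uses a finite library of maneuvers, fixed in advance for $f$ and the setting. On each piece, it determines $w$ from the fixed point of a contraction with ratio $1/2$. Iteration therefore approximates the exact input with geometric convergence. The operation count in Theorem 5.4 does not include this iteration or the preparation of $c$ and the library. Proposition 5.7 also applies to approximate plans from other sources, including those that HyRRT finds for a small inflation of the deflated problem, provided that they respect the dwell time. ▲

### 5.5 Proof of Theorem 5.4

Take $\mathcal N$ and $c$ from Proposition 5.7. Choose $\sigma>0$ such that $f+\varepsilon v\in\mathcal N$ for $|\varepsilon|\le2\sigma$, and decrease $c$ so that $c\le\sigma$. Item 1 follows from Lemma 4.1 and Proposition 5.7.

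*Item 2.* Let $Z$ be the set of parameters for which the algorithm does not terminate. We claim that no two points $(\varepsilon,s),(\varepsilon',s')\in Z$ satisfy
$$s<s',\qquad0<\varepsilon'-\varepsilon<c(s'-s)^2. \tag{4}$$
Suppose that they do. For a sufficiently small dyadic $h'$, the numbers
$$\eta=\varepsilon'-ch'^2-\varepsilon,\qquad h=s'-h'-s$$
are positive and satisfy $\eta\le ch^2$. Since line 2 never stops the algorithm at $(\varepsilon,s)$, that problem has $\delta$-plans for every $\delta>0$. By Proposition 5.7, $\mathcal P_{\varepsilon'-ch'^2,\,s'-h'}$ is feasible. Line 3 then stops the algorithm at $(\varepsilon',s')$ at resolution $h'$, a contradiction.

For rationals $s_1<s_2$, consider the values $\varepsilon$ for which $Z$ contains both a point $(\varepsilon,s)$ with $s\le s_1$ and a point $(\varepsilon,s')$ with $s'\ge s_2$. By the claim, these values are at least $c(s_2-s_1)^2$ apart. Taking the union over $s_1,s_2$ proves item 2.

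*Item 3.* Let $R$ be the box. Fix a dyadic $h\le\min\{\alpha,1/2\}$, with $\eta$ and $\delta$ as in line 1. Let $B_h$ consist of the points $(\varepsilon,s)\in R$ such that:

- $\mathcal P_{\varepsilon,s}$ has a $\delta$-plan; and
- either $s<h$, or $\mathcal P_{\varepsilon-\eta,\,s-h}$ is infeasible.

Outside $B_h$, the algorithm stops by resolution $h$. The set $B_h$ is Borel. Indeed, for each $\delta\ge0$, having a $\delta$-plan of duration at most a given bound is a closed condition on the parameters. This follows from the Arzelà–Ascoli theorem and the convexity of the velocity sets.

Each progression $z+\mathbb Z(\eta,h)$ meets $R$ in a run $z_0,z_1,\dots$ of consecutive terms. Suppose that $z_j\in B_h$. Since a plan is also a $\delta$-plan, repeated use of Proposition 5.7 shows that all later terms of the run are feasible. Hence $z_l\notin B_h$ for $l\ge j+2$. Each run therefore contains at most two points of $B_h$.

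The first terms of the runs form the set $R\setminus(R+(\eta,h))$, whose area is at most $\alpha^2h+\alpha\eta$. Consequently,
$$\operatorname{Prob}(B_h)\le\frac{2(\alpha^2h+\alpha\eta)}{\alpha^3}\le\frac{4h}{\alpha}.$$
Choose $h\in(\alpha\beta/8,\alpha\beta/4]$. Since $\delta=c^2h^2$, Lemma 4.1 bounds the total number of operations through resolution $h$ by $O(h^{-8n})$. ∎

### 5.6 Proof of Corollary 5.5

Let $Z$ now be the set of instances that are not well posed. After rescaling its input, a $\delta$-plan for one instance is a $2\delta$-plan for all sufficiently close instances. Thus, having $\delta$-plans for every $\delta>0$ is a closed condition, and $Z$ is relatively closed.

Let $f\in\mathcal F$ be nondegenerate, with $v,\mathcal N,c$ as above. Suppose that $(\tilde f,s)\in Z$ and $\tilde f\in\mathcal N$. Let $h>0$, $s+h<1$, and $0<\eta\le ch^2$. All instances close to $(\tilde f,s)$ have $c\eta$-plans. By Proposition 5.7, all instances close to $(\tilde f+\eta v,s+h)$ are feasible. The latter point is therefore not in $Z$.

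It follows that, for any $\hat f\in\mathfrak X$, the set
$$\{(\varepsilon,s):\hat f+\varepsilon v\in\mathcal N,\ (\hat f+\varepsilon v,s)\in Z\}$$
contains no pair satisfying (4). The argument for item 2 and Fubini's theorem show that it has area zero. Hence $Z\cap(\mathcal N\times\mathbb R)$ is shy, as witnessed by the image of Lebesgue measure on the unit square under $(\varepsilon,s)\mapsto(\varepsilon v,s)$.

Since $\mathfrak X$ is separable and metrizable, countably many such neighborhoods cover the nondegenerate tuples in $\mathcal F$. Theorem 5.3 accounts for the degenerate ones. Thus $Z$ is shy and, being relatively closed, nowhere dense. ∎

## 6 Examples

**Examples 3.4 and 3.5, revisited.** In both systems, $f_1=e_1$ and $[f_1,[f_1,f_0]]=2e_2$. Condition (3) gives $p_1=p_2=0$. In Example 3.4, the equation $\dot p_1=-2x_1p_2-p_3$ also gives $p_3=0$. Both systems are therefore nondegenerate, and the perturbation subtracts $2\varepsilon$ from $\dot x_2$.

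At $\varepsilon=0$, Algorithm 1 fails to terminate on Example 3.4 for every $s$. No algorithm decides all the queries of Example 3.5 at $\varepsilon=0$, whatever the value of $s$. So the exceptional values of $\varepsilon$ in Theorem 5.4 cannot be removed, and relaxing the constraints alone does not suffice. For almost every $(\varepsilon,s)$ in the range of the theorem, Algorithm 1 decides all of these queries.

**Example 3.6, revisited.** Assumption 5.1 holds because $\langle\nabla\psi,f_u\rangle=-2q\dot q$. A calculation gives
$$f_1=(0,0,1,-\cos\theta),\qquad[f_1,[f_1,f_0]]=(0,0,0,\sin2\theta).$$
The adjoint equations are
$$\dot p_1=0,\qquad\dot p_2=-(\cos\theta+u\sin\theta)p_4,\qquad\dot p_3=-p_1,\qquad\dot p_4=-p_2 .$$
Condition (3) requires $p_3=p_4\cos\theta$ and $p_4\sin2\theta=0$.

If $p_4$ vanishes identically, then $p=0$. Otherwise, $\sin2\theta=0$ on a subinterval where $p_4\ne0$. There $\theta$ is constant, and the dynamics force $\sin\theta=0$. Then $\ddot p_3=0$ and $\ddot p_4=\pm p_4$, which contradicts $p_3=\pm p_4\neq0$.

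Thus Theorem 5.4 applies to this underactuated system. The perturbation is a small conservative torque $-\varepsilon\sin2\theta$.

**Scope.** The walking robot of [19] has double-integrator flows, which are nondegenerate and have $v=0$. For that flow map, in any setting satisfying Assumption 5.1, each query has at most one exceptional $s$.

Flows with no effective input, such as that of the bouncing ball in [19], are degenerate. So are flows that contain an exact clock or a constant memory state. Our results cover almost all perturbations of such systems, but not the systems themselves. Plans that violate the dwell time are not considered, and no claim of practical efficiency is made.

## References

[1] N. Abou El Wafa and A. Platzer. Complete robust hybrid systems reachability. arXiv:2602.22853, 2026.

[2] A. Agrachev and Yu. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

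[3] E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. *LICS*, 2001.

[4] C. Bonatti and S. Crovisier. Récurrence et généricité. *Invent. Math.* 158, 2004.

[5] B. Bonnard and I. Kupka. Generic properties of singular trajectories. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 14, 1997.

[6] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[7] Y. Chitour, F. Jean, and E. Trélat. Singular trajectories of control-affine systems. *SIAM J. Control Optim.* 47, 2008.

[8] F. Colonius and W. Kliemann. *The Dynamics of Control*. Birkhäuser, 2000.

[9] B. Donald, P. Xavier, J. Canny, and J. Reif. Kinodynamic motion planning. *J. ACM* 40, 1993.

[10] M. Fränzle. Analysis of hybrid systems: An ounce of realism can save an infinity of states. *CSL*, 1999.

[11] R. Goebel, R. G. Sanfelice, and A. R. Teel. *Hybrid Dynamical Systems*. Princeton University Press, 2012.

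[12] T. Henzinger, P. Kopke, A. Puri, and P. Varaiya. What's decidable about hybrid automata? *J. Comput. System Sci.* 57, 1998.

[13] B. Hunt, T. Sauer, and J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 1992.

[14] M. Kleinbort, K. Solovey, Z. Littlefield, K. Bekris, and D. Halperin. Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation. *IEEE Robot. Autom. Lett.* 4, 2019.

[15] J. Liu. Closing the gap between discrete abstractions and continuous control: Completeness via robustness and controllability. *FORMATS*, 2021.

[16] A. Puri, V. Borkar, and P. Varaiya. ε-approximation of differential inclusions. *Hybrid Systems III*, 1996.

[17] S. Ratschan. Safety verification of non-linear hybrid systems is quasi-decidable. *Formal Methods Syst. Des.* 44, 2014.

[18] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

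[19] N. Wang and R. G. Sanfelice. Motion planning for hybrid dynamical systems: Framework, algorithm template, and a sampling-based approach. arXiv:2406.01802, 2024.

## Appendix A. Proof of Lemma 4.1

Let $M\ge1$ bound $|\tilde f_u|$ and its Lipschitz constant in $x$ on $K+\mathbb B$, for $u\in2U$. Put
$$N=\lceil32M^2T/\delta\rceil,\qquad\Delta=T/N,\qquad\rho=\delta\Delta/16 .$$
Take a cubic lattice with covering radius $\rho$, and use comparisons to build a graph:

- The nodes are the lattice points in $K$ that are accepted as close to both $S_s$ and $C'_s$.
- There is a flow edge $a\to b$ if $(b-a)/\Delta$ is accepted as close to $\{\tilde f_u(a):u\in U_s\}$.
- There is a jump edge $a\to b$ if $(a,b)$ is accepted as close to $G$.
- The initial and final nodes are those accepted as close to $X_0$ and $X_f$.

Search for a path from an initial node to a final node in which each jump is preceded by at least $N$ consecutive flow edges, as is the end of the path. A counter capped at $N$ enforces this condition.

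There are $O(\delta^{-2n})$ nodes, $O(\delta^{-3n})$ flow edges, and $O(\delta^{-4n})$ jump edges. Each jump edge is examined only when the counter equals $N$. Since $N=O(1/\delta)$, construction and search take $O(\delta^{-4n})$ operations.

Suppose that a path exists. Interpolate each flow edge linearly over a time $\Delta$. The speed is at most $2M$, so the segment stays within $2M\Delta\le\delta/16$ of its initial node. For a suitable constant input, the velocity error is at most $\delta/2+2M^2\Delta\le\delta$. The result is a $\delta$-plan.

Conversely, suppose that a $(\delta/32)$-plan exists. Sample each flow interval at multiples of $\Delta$ from its start, discard the last incomplete step, and round to the lattice. The rounded points are nodes, and each flow interval gives at least $N$ steps. For consecutive nodes $a,b$, let $\bar u\in U_s$ be the average input over the step. Then
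$$\left|\frac{b-a}{\Delta}-\tilde f_{\bar u}(a)\right|\le\frac{2\rho}{\Delta}+\frac{\delta}{32}+M(2M\Delta+\rho)<\frac\delta4 .$$
The errors at the start, the end, and the jumps are at most $\delta/32+2M\Delta+2\rho<\delta/4$. All the required comparisons accept, so a path exists. ∎

## Appendix B. Proof of Lemma 5.6

Multiply all vector fields by a fixed cutoff function equal to $1$ on $K+2\mathbb B$. The trajectories constructed below stay in that set.

Let $\Theta$ consist of the triples $\theta=(\tau,a,u)$, with $\tau\in[T,2T]$ and $u\in L^\infty([0,2T],2U)$, for which the solution of $\dot x=f_u(x)$, $x(0)=a$, stays in $K+\mathbb B$ on $[0,\tau]$. Give the inputs the weak\* topology. Solutions of control-affine equations depend continuously on the input in this topology, so $\Theta$ is compact.

For $\theta\in\Theta$, $\tilde f$ near $f$, and smooth $w:[0,2T]\to\mathbb R^m$, let $E(w,\eta)$ be the state at time $\tau$ of
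$$\dot y=(\tilde f+\eta v)_{u+w}(y),\qquad y(0)=a .$$
Restrict $w$ to any fixed finite-dimensional space. Then $E$ is smooth in $(w,\eta)$, with derivatives through order four bounded on bounded sets, uniformly in $\theta$ and in $\tilde f$ near $f$. Since $E$ depends continuously on $(\theta,\tilde f)$, so do its derivatives through order three, by the Arzelà–Ascoli theorem. Write
$$E(w,\eta)=E(0,0)+Lw+\eta V+Q(w)+R(w,\eta), \tag{5}$$
where $L$ is linear and $Q$ is quadratic. Uniformly for small $w$ and $\eta\ge0$,
$$|R|=O(|w|^3+|w|\eta+\eta^2),\qquad|\partial_wR|=O(|w|^2+\eta).$$
We denote the symmetric bilinear map associated with $Q$ by $Q(\cdot,\cdot)$.

In Steps 1–3, fix $\theta\in\Theta$ and take $\tilde f=f$.

**Step 1: The terms of the expansion.** Let $x(\cdot)$ be the trajectory defined by $\theta$, and let $P_t$ be the flow of $f_{u(\cdot)}$ from time $t$ to time $\tau$. Define
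$$Y_i^t=(P_t)_*f_i,\qquad B_i^t=(P_t)_*[f_i,[f_i,f_{u(t)}]],\qquad Y_w^t=\sum_iw_i(t)Y_i^t .$$
The curve $P_t(y(t))$ starts at $x(\tau)$ and follows the field $Y_w^t+\eta(P_t)_*v_{u(t)+w(t)}$. With all fields and their derivatives evaluated at $x(\tau)$, this gives
$$Lw=\int_0^\tau Y_w^t\,dt,\qquad Q(w)=\int_0^\tau DY_w^t\int_0^tY_w^{t'}\,dt'\,dt,\qquad V=-\sum_i\int_0^\tau B_i^t\,dt .$$
The maps $t\mapsto Y_i^t$ and $t\mapsto DY_i^t$ are Lipschitz. Moreover, $\dot Y_i^t=(P_t)_*[f_{u(t)},f_i]$, so $[\dot Y_i^t,Y_i^t]=B_i^t$.

**Step 2: Oscillating inputs.** Fix $\chi\in C_c^\infty(0,\tau)$. First take $w=\dot r\,e_i$, where $r=2\chi\sin\omega t$, and put $J(t)=\int_0^tr\dot Y_i$. Integration by parts gives $\int_0^t\dot rY_i=rY_i-J$, and then
$$Q(w)=\frac12\int_0^\tau r^2[\dot Y_i,Y_i]\,dt+\int_0^\tau r\,D\dot Y_i\,J\,dt .$$
By the Riemann–Lebesgue lemma and equicontinuity, $J\to0$ uniformly as $\omega\to\infty$. Hence
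$$Q(w)\longrightarrow\int_0^\tau\chi^2B_i^t\,dt. \tag{6}$$

Next take $w=\sqrt{2\omega}\,\chi\,(e_i\cos\omega t+e_j\sin\omega t)$. Uniformly in $t$,
$$\int_0^tY_w=\sqrt{2/\omega}\;\chi\,(Y_i\sin\omega t-Y_j\cos\omega t)+o(\omega^{-1/2}).$$
Therefore
$$Q(w)\longrightarrow\int_0^\tau\chi^2[Y_i^t,Y_j^t]\,dt. \tag{7}$$
Exchanging $i$ and $j$ reverses the sign of this limit.

For fixed smooth $w'$, the functional $Q(w',\cdot)$ is integration against a Lipschitz kernel. A further integration by parts shows that $Q(w',w)\to0$ along both families.

Call the limits in (6) and (7) *generators*. Let $q_1,\dots,q_k$ be generators, and let $\zeta>0$. By choosing the frequencies one after another, we obtain smooth inputs $e_{\nu l}$, for $1\le\nu\le k$ and $0\le l\le n$, such that
$$|Q(e_{\nu l})-q_\nu|<\zeta,\qquad|Q(e_{\nu l},e_{\nu'l'})|<\zeta\quad\text{if }(\nu,l)\ne(\nu',l'). \tag{8}$$

**Step 3: All directions are available.** Let $\mathcal K$ be the convex set of vectors $V+Lw+q$, where $w$ is smooth and $q$ is a finite nonnegative combination of generators. We claim that $0$ is an interior point of $\mathcal K$.

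Otherwise, some $p\ne0$ satisfies $\langle p,\cdot\rangle\ge0$ on $\mathcal K$. Since $w$ and $\chi$ are arbitrary, it follows that
$$\langle p,Y_i^t\rangle=0,\qquad\langle p,[Y_i^t,Y_j^t]\rangle=0,\qquad\langle p,B_i^t\rangle\ge0\quad\text{a.e.}$$
Also $V\in\mathcal K$, so
$$0\le\langle p,V\rangle=-\sum_i\int_0^\tau\langle p,B_i^t\rangle\,dt .$$
This forces $\langle p,B_i^t\rangle=0$ almost everywhere for each $i$. Then $p(t)=DP_t(x(t))^\top p$ satisfies (2) and (3), contradicting nondegeneracy.

Choose a simplex with vertices in $\mathcal K$ whose interior contains a ball $\gamma\mathbb B$. Using barycentric coordinates, write each $z\in\gamma\mathbb B$ as
$$z=V+Lw_0(z)+\sum_{\nu=1}^k\lambda_\nu(z)q_\nu. \tag{9}$$
Here the $q_\nu$ are generators, $w_0$ is an affine map into the smooth inputs, and each $\lambda_\nu$ is affine and strictly positive on $\gamma\mathbb B$.

**Step 4: A finite library.** Call the data $(\gamma,w_0,\lambda_\nu,e_{\nu l})$ a *maneuver*. For unit vectors $\xi_1,\dots,\xi_k\in\mathbb R^{n+1}$, put
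$$A_\xi(z)=\sum_\nu\sqrt{\lambda_\nu(z)}\sum_l\xi_{\nu l}e_{\nu l},\qquad\Psi_\xi(z)=V+Lw_0(z)+Q(A_\xi(z))-z .$$
The maneuver is *valid* at $(\theta,\tilde f)$ if, with $L,Q,V$ computed at that point,
$$|\Psi_\xi(z)|<\gamma/8,\qquad\|D\Psi_\xi(z)\|<1/8$$
for all $\xi$ and all $z\in\gamma\mathbb B$.

By (8) and (9), taking $\zeta$ small gives a valid maneuver at each $(\theta,f)$. Validity is an open condition on $(\theta,\tilde f)$, because $\xi$ and $z$ range over compact sets. By compactness of $\Theta$, there are finitely many maneuvers and a neighborhood $\mathcal N$ of $f$ such that one of them is valid at each point of $\Theta\times\mathcal N$. All constants below are uniform over this library.

**Step 5: The correction.** Take data as in the lemma, and extend $u$ by zero. For small $\mathcal N$ and $c_0$, Gronwall's inequality gives
$$\theta=(\tau,a,u)\in\Theta,\qquad|E(0,0)-b|=O(c_0\eta).$$
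Choose a maneuver that is valid at $(\theta,\tilde f)$. For each $\nu$, the $n+1$ vectors $Le_{\nu l}\in\mathbb R^n$ are linearly dependent. We can therefore choose $\xi$ so that $LA_\xi\equiv0$. Define
$$w(z)=\sqrt\eta\,A_\xi(z)+\eta\,w_0(z),\qquad\Phi(z)=\frac{E(w(z),\eta)-b}{\eta}.$$
By (5),
$$\Phi(z)-z=\Psi_\xi(z)+\frac{E(0,0)-b}{\eta}+O(\sqrt\eta),$$
where the last term is bounded in $C^1(\gamma\mathbb B)$.

For small $c_0$, we obtain $|\Phi(z)-z|\le\gamma/2$ and $\|D\Phi(z)-I\|\le1/2$. Thus $z\mapsto z-\Phi(z)$ is a contraction of $\gamma\mathbb B$ into itself. At its fixed point, $E(w(z),\eta)=b$. Finally, $\|w(z)\|_\infty=O(\sqrt\eta)$, and Gronwall's inequality gives $\|y-\phi\|_\infty=O(\sqrt\eta)$. ∎

The choices in Step 5 need only finite precision. The argument is unchanged if the validity bounds are doubled and $LA_\xi\equiv0$ is replaced by $\|LA_\xi\|_{C^1}\le\eta$.

## Appendix C. Proof of Theorem 5.3

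Let $\mathcal J$ be the space of $(2n+1)$-jets at a point of tuples in $\mathfrak X$. We construct a semialgebraic set $\mathcal B\subset\mathcal J$, of codimension at least $n+1$, such that every degenerate tuple has a jet in $\mathcal B$ at some point. We use the standard facts that projection and closure do not increase the dimension of a semialgebraic set [6].

### C.1 Reduction to a Smooth Input

Let $z(t)=(x(t),p(t))$, $t\in I$, satisfy (2) and (3). Write (2) as $\dot z=H_u(z)$, which is affine in $u$. Choose an embedded smooth submanifold $\mathcal M\subset\mathbb R^{2n}$ of least dimension that contains the image of some subinterval. Shrink $I$ to that subinterval.

If a smooth function on $\mathcal M$ vanishes on a subarc of $z$, then so does its differential. Otherwise, its zero set would locally be a smaller submanifold containing a subarc. By induction, all of its derivatives vanish on that subarc.

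After shrinking $I$ again, describe $\mathcal M$ by local defining equations, and consider the conditions
$$H_u(z)\in T_z\mathcal M,\qquad\langle p,[f_i,[f_i,f_u]](x)\rangle=0\quad(1\le i\le m).$$
They form a linear system in $u$ with smooth coefficients, which is solvable at $z(t)$ for almost every $t$.

Restrict to a subinterval on which the coefficient matrix has its maximal rank along the arc and a fixed minor of that size is nonzero. Solve the corresponding equations, setting the other unknowns to zero. This gives a smooth function $\hat u$ on $\mathcal M$ near the arc. It solves the entire system at $z(t)$ for almost every $t$, and hence for every $t$ by continuity.

Fix $t_0\in I$ and write $z(t_0)=(x_0,p_0)$. Let $\hat z$ be the integral curve, with $\hat z(0)=z(t_0)$, of the orthogonal projection of $H_{\hat u}$ onto $T\mathcal M$. Put $\bar u(t)=\hat u(\hat z(t))$. The projection agrees with $H_{\hat u}$ to infinite order at $z(t_0)$. Hence the solution $(\bar x,\bar p)$ of (2) with input $\bar u$ and initial state $(x_0,p_0)$ differs from $\hat z$ by $O(t^\infty)$. We conclude:

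> (∗) Every smooth function of $(x,p,u)$ that vanishes at $(z(t),\hat u(z(t)))$ for all $t\in I$ is $O(t^\infty)$ along $(\bar x,\bar p,\bar u)$.

In particular, this applies to the functions in (3).

### C.2 Counting Conditions

Put $F(t)=f_{\hat u(z(t))}(x(t))$. There are three cases.

**Case 1: $F(t_0)$ and $f_i(x_0)$ are independent for some $t_0$ and some $i\ge1$.** Relabel so that $i=1$, and put $\ell=2n$. By (∗), the Taylor coefficients of orders $0,\dots,\ell-1$ of the $m+1$ functions
$$\langle\bar p,f_1\rangle,\ \dots,\ \langle\bar p,f_m\rangle,\qquad\langle\bar p,[f_1,[f_1,f_{\bar u}]]\rangle \tag{10}$$
vanish. These coefficients are polynomials in the $(\ell+1)$-jet of $f$, in $p_0$, and in $m\ell$ Taylor coefficients of $\bar u$. We show that, for fixed $\bar u$ and $p_0$, they define a submersion of the jet of $f$ wherever $f_{\bar u(0)}(x_0)$ and $f_1(x_0)$ are independent.

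Choose local smooth functions $y_1,y_2$ with
$$y_1(\bar x(t))=t,\qquad y_2(\bar x(t))=0,\qquad dy_2(f_1)(x_0)\ne0 .$$
Choose a constant vector $e$ with $\langle p_0,e\rangle=1$. For $0\le r<\ell$, consider two kinds of variations.

- Add $y_1^re$ to $f_i$, where $i\ge1$, and add $-\bar u_i(0)y_1^re$ to $f_0$. Along $\bar x$, the variation of $f_{\bar u(t)}$ is $O(t^{r+1})$, and that of its Jacobian is $O(t^r)$. Thus $\bar x$ and $\bar p$ vary by $O(t^{r+1})$. The variation of $\langle\bar p,f_j\rangle$ is $t^r+O(t^{r+1})$ for $j=i$, and $O(t^{r+1})$ for the other $j\ge1$.
- Add $y_1^ry_2^2e$ to $f_0$. This leaves $\bar x$, $\bar p$, and the first $m$ functions in (10) unchanged. The last function varies by $2\,(dy_2(f_1)(x_0))^2t^r+O(t^{r+1})$.

The derivative is therefore block triangular and onto. Projecting out the input coefficients and the direction of $p_0$ leaves a set of jets of codimension at least
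$$(m+1)\ell-m\ell-(n-1)=n+1 .$$

**Case 2: Case 1 fails and $F\not\equiv0$.** Shrink $I$ so that $F\ne0$. Then all of $f_0,\dots,f_m$ are parallel to $F$ along the arc. Choose $j$ with $f_j(x_0)\ne0$, and choose $l\ne j$.

By (∗), a reparametrization of $\bar x$ agrees to infinite order with the integral curve of $f_j$ through $x_0$. Also by (∗), $f_j\wedge f_l$ vanishes to infinite order along that curve. Order the coordinates so that $f_j^1(x_0)\ne0$. The first $n+1$ Taylor coefficients of
$$f_j^1f_l^2-f_j^2f_l^1$$
along the curve then vanish. These are independent conditions on the jet. Indeed, adding $(x^1-x_0^1)^re_2$ to $f_l$ changes this function by $f_j^1(x_0)^{r+1}t^r+O(t^{r+1})$. The codimension is $n+1$.

**Case 3: $F\equiv0$.** By (∗), $\bar x(t)=x_0+O(t^\infty)$.

Suppose first that $f_1(x_0),\dots,f_m(x_0)$ are independent. Then $\bar u(t)=u_0+O(t^\infty)$, where $f_{u_0}(x_0)=0$. Put
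$$A=Df_{u_0}(x_0),\qquad B=\big(f_1,\dots,f_m,[f_1,[f_1,f_{u_0}]]\big)(x_0).$$
By (∗), $p_0^\top A^kB=0$ for all $k$. So $A$ has a complex left eigenvector that annihilates $B$.

The eigenvalue and the direction of the eigenvector supply $n$ complex parameters, subject to $n+m+1$ independent linear conditions on $(A,B)$. Such pairs, and hence their real points, have codimension at least $m+1$.

For fixed $u_0$, the map from jets to $(f_{u_0}(x_0),A,B)$ is a submersion where $f_1(x_0)\neq0$. This is because the last column of $B$ can be varied freely through $D^2f_0(x_0)$. Projecting out $u_0$ leaves codimension at least $n+(m+1)-m=n+1$.

Suppose instead that $f_1(x_0),\dots,f_m(x_0)$ are dependent. Let $r$ be the rank of $(f_0,\dots,f_m)(x_0)$. Since $F=0$, we have $r\le m-1$. Since $p_0$ annihilates all these vectors, we also have $r\le n-1$. If $r=0$, the codimension is $n(m+1)\ge n+1$.

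If $r\ge1$, relabel so that $f_1(x_0)\ne0$. The rank condition has codimension $(n-r)(m+1-r)\ge2(n-r)$. The direction of $p_0$ supplies $n-r-1$ parameters. The equations
$$\langle p_0,[f_1,f_j](x_0)\rangle=0,\qquad j=2,\dots,m,$$
impose $m-1\ge r$ further independent conditions, through the derivatives $Df_j(x_0)$. The codimension is at least
$$2(n-r)-(n-r-1)+r=n+1 .$$

### C.3 Conclusion

Let $\mathcal B$ be the closure of the union of the finitely many semialgebraic sets just described. Identify $\mathcal J$ with the space of polynomial tuples of degree at most $2n+1$, and fix $f\in\mathfrak X$.

For $(x,b)\in\mathbb R^n\times\mathcal B$, there is a unique polynomial tuple $\pi$ for which $f+\pi$ has jet $b$ at $x$. It depends smoothly on $(x,b)$. The set $\mathbb R^n\times\mathcal B$ is a finite union of manifolds of dimension less than $\dim\mathcal J$, so its image has measure zero. Every $\pi$ outside this image makes $f+\pi$ nondegenerate.

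Finally, the tuples having a jet in $\mathcal B$ at some point form an $F_\sigma$ subset of $\mathfrak X$. We have shown that every translate of this subset meets $\mathcal J$ in a null set. It is therefore shy. ∎
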